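# A Decidable Logic of Postulates for Preferred History Update

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semantics of Berger, Lehmann and Schlechta, an agent explains a sequence of observations by the best histories of the world, under a ranking that prefers sub-histories. We determine which postulates this semantics validates over all finite universes. Our postulates are universally quantified, and their premises are restricted in form. They include the AGM, Darwiche–Pearl and Lehmann postulates for consistent inputs.

A variable for an arbitrarily long sequence can always be replaced by three observations, but not always by two. Validity is coNP-complete. After the replacement, the valid postulates are exactly the consequences of six axioms that use an auxiliary plausibility relation. The valid postulates are also exactly those that hold for shortest routes through finitely many points of the Euclidean plane, in general position and labelled by models. Moreover, every ranking by natural numbers over a finite universe defines the same operator as a countable set of such points.

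## 1 Introduction

### 1.1 Overview

An agent receives reliable but incomplete observations of a changing world. Berger, Lehmann and Schlechta [2] let it rank the possible histories of that world, subject to inertia: leaving states out of a history makes the history more plausible. After a sequence $\sigma$ of observations, the agent believes that the present state is the endpoint of a best history explaining $\sigma$. This defines an operator $[\;]$.

The semantics was proposed in order to obtain a strong logic of iterated update. Section 2 of [2] establishes several laws of this logic, each by its own argument. We ask for all of its laws: given a proposed postulate, does it follow from the semantics?

The question is not a finite one, even when there are finitely many models. Postulates for iterated change contain variables for sequences of unbounded length, and the rankings are orders on an infinite set.

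We call a postulate *valid* if it holds for every ranking over every finite universe. The language of postulates is defined in Section 1.5. It allows arbitrary inclusions between sets of models as conclusions. An inclusion used as a premise must compare two formulas or have a set $[t]$, the outcome of a sequence $t$, on its left.

Let $\Phi^{(3)}$ be the result of replacing each sequence variable of $\Phi$, at all its occurrences, by a string of three new formula variables.

**Theorem 1.1** *For a postulate $\Phi$ in the sense of Definition 1.3, the following are equivalent.*

1. *$\Phi$ is valid.*
2. *$\Phi^{(3)}$ is valid.*
3. *$\Phi^{(3)}$ is derivable from the axioms (H1)–(H6) of Section 4.*
4. *$\Phi$ holds for the shortest route operator of every finite map, i.e. every finite labelled set of points in general position in the plane (Definition 5.1).*

*Deciding whether these conditions hold is coNP-complete. In condition 2, three cannot be replaced by two.*

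Section 2 collects some properties of rankings. Section 3 proves the equivalence of 1 and 2, its optimality, and the complexity bound. Sections 4 and 5 treat conditions 3 and 4. In the rest of this section we discuss earlier work and give the definitions.

### 1.2 Postulates and Representation

Theorem 3.2 of [2] characterizes the operators given by rankings, for sequences of one fixed length and without the inertia assumption. Like the characterization of distance based revision by Lehmann, Magidor and Schlechta [13], it uses a loop condition. Schlechta [15] and Ben-Naim [1] showed that finite conditions of the usual kind do not suffice for distance based revision. These results concern the recognition of a class of operators. Our question concerns the laws that all members of the class obey.

Postulates with sequence variables are used by Lehmann [11], and those of Darwiche and Pearl [3] can be read in the same way. Turán and Yaggie [16] give a formal definition of a postulate for one-step revision. Our definition follows theirs, adding sequences and restricting premises. Dupin de Saint-Cyr and Lang [4] study preferences over trajectories, including the complexity of inference for particular operators.

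For a single observation, validity reduces to reasoning about ranked conditionals. There, coNP bounds are known from Lehmann and Magidor [12] and Friedman and Halpern [5]. We use the standard idea of keeping only a few witnesses from a countermodel. The new difficulty is that a witness is a history of unbounded length. Shortening it can create sub-history relations, and inertia turns each of these into a forced strict preference.

### 1.3 Rankings and Distances

The ranking in [2] is thought of as an abstract distance. A concrete version adds up the distances between consecutive states, as in update by minimal sums [15] and in the Markovian belief change of Friedman and Halpern [6]. An abstract ranking appears much more general, since it may depend on the whole past.

We show that ordinary Euclidean length reproduces every finite part of every preferred history operator, provided several points may carry the same model. Such labelled states are familiar from Kraus, Lehmann and Magidor [10], and recording the past in a hidden state is a standard device for Markov chains. The additional task here is to control a symmetric metric, in which every route can be walked backwards and any two routes can be joined. Marti [14] proves a completeness theorem of a similar kind for preferential conditional logic, using convexity in the plane.

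### 1.4 Preferred Histories

A *universe* $X$ is a finite non-empty set of models. We identify formulas and belief sets with their sets of models. An *observation* is a non-empty subset of $X$. Sequences of observations are finite, a dot denotes concatenation, and $\varepsilon$ is the empty sequence.

A *history* is a finite non-empty sequence of models. It is *reduced* if adjacent entries are distinct. We write $g\prec h$, and call $g$ a *proper sub-history* of $h$, if $g$ is a history obtained by deleting at least one entry of $h$.

The next two definitions come from [2].

**Definition 1.1** A history $x_1\dots x_n$ *explains* $\alpha_1\cdots\alpha_k$ if there are positions $i_1\le\dots\le i_k$ with $x_{i_j}\in\alpha_j$ for all $j$. We call such a choice of positions an *alignment*.

**Definition 1.2** A *ranking* is a function $r$ from histories to a totally ordered set such that $g\prec h$ implies $r(g)<r(h)$. The least rank of an explanation of $\sigma$ is denoted by $\kappa(\sigma)$. The explanations of that rank are *preferred* for $\sigma$, and $[\sigma]$ is the set of their last entries. We call $[\;]$ a *preferred history operator*.

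In [2] the order is also required to be well-founded. This holds automatically. By Higman's lemma [8], every infinite sequence of words over a finite alphabet contains a word that is a subsequence of a later one, so ranks cannot decrease forever.

### 1.5 The Language of Postulates

There are formula variables $\alpha,\beta,\dots$ and sequence variables $\sigma,\tau,\dots$.

- A *formula term* is a Boolean combination of formula variables and the constants $\top,\bot$.
- A *sequence term* is a finite string of formula terms and sequence variables.
- A *set term* is a Boolean combination of formula terms and expressions $[t]$, where $t$ is a sequence term.

**Definition 1.3** An *inclusion* is a statement $C\subseteq D$ between set terms. It is *basic* if both sides are formula terms, or if $C$ has the form $[t]$. A *postulate* is built by conjunction and disjunction from inclusions and negated basic inclusions.

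An assignment of subsets of $X$ to formula variables, and of sequences of observations to sequence variables, is *admissible* if every formula term that is an entry of a sequence term has a non-empty value. A postulate *holds* for an operator if it is true under every admissible assignment. It is *valid* if it holds for every preferred history operator over every universe.

Every truth-functional combination of basic inclusions can be written as a postulate. For instance, Lemma 2.7 of [2] reads
$$[\sigma\cdot\alpha]\cap\beta\ne\emptyset\ \Rightarrow\ [\sigma\cdot\alpha\cdot\beta]=[\sigma\cdot(\alpha\cap\beta)]=[\sigma\cdot\alpha]\cap\beta .$$
It has the required form because $[t]\cap C\subseteq D$ can be written as $[t]\subseteq\neg C\cup D$.

In this way the language covers all the properties in Section 2 of [2]. It also covers the AGM postulates and those of [3] and [11], for consistent inputs. It does not allow the premise that a formula is complete, as in postulate (U7) of Katsuno and Mendelzon [9], or a premise $\alpha\subseteq[t]$.

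## 2 Some Properties of Rankings

If a sub-history of $h$ explains $\sigma$, then so does $h$. We use this fact and the next lemma without further comment.

**Lemma 2.1** *Let $h$ be preferred for $\sigma$. Then no proper sub-history of $h$ explains $\sigma$. The history $h$ is reduced and has length at most $\max(1,|\sigma|)$. If $\sigma\ne\varepsilon$, every alignment uses every position of $h$, so the last entry of $h$ lies in the last observation.*

**Proof.** A proper sub-history has smaller rank. In a history of length at least two, an unused position or one of two equal adjacent entries can be deleted without losing the explanation. ∎

The following law illustrates the content of the logic. Section 1.3 of [2] considers the observations $\varphi$, $\psi$, $\neg\varphi\vee\neg\psi$ for two atoms, and expects the agent to retain the more recent formula $\psi$. No ranking over four or more models meets this expectation for all logically independent formulas.

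**Lemma 2.2** *Let $\alpha_1,\dots,\alpha_4$ be a partition of $X$ into non-empty cells. There are distinct $i,j,k$ such that, for $\varphi=\alpha_i\cup\alpha_j$ and $\psi=\alpha_i\cup\alpha_k$,*
$$[\varphi\cdot\psi\cdot\neg(\varphi\cap\psi)]\not\subseteq\psi .$$

**Proof.** Choose $i\ne j$ with $\kappa(\alpha_i\cdot\alpha_j)$ least, and take any third index $k$. No cell meets all three observations. Every explanation therefore visits two cells, and has rank at least $\kappa(\alpha_i\cdot\alpha_j)$. A preferred history for $\alpha_i\cdot\alpha_j$ explains the three observations, so it is preferred for them. It ends in $\alpha_j$. ∎

We now show how to specify a ranking by finite data.

**Definition 2.1** A *table* is a finite non-empty set $W$ of histories with a function $\rho$ from $W$ to a totally ordered set, such that $v\prec w$ implies $\rho(v)<\rho(w)$ for $v,w\in W$.

Among the members of $W$ that explain $\sigma$, let $W_\sigma$ consist of those with least $\rho$. The table *settles* $\sigma$ if $W_\sigma\neq\emptyset$ and no proper sub-history of a member of $W_\sigma$ explains $\sigma$.

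**Lemma 2.3** *For every table there is a ranking by natural numbers under which the preferred histories for each settled sequence $\sigma$ are exactly the members of $W_\sigma$.*

**Proof.** We may suppose that $\rho$ takes values in $\{0,\dots,K\}$. Let $M$ be the greatest length of a member of $W$. Let $R(h)$ be the least $\rho(w)$ with $w\in W$ and $h\preceq w$, or $K+1$ if there is no such $w$. Then $R=\rho$ on $W$. Put
$$r(h)=\begin{cases}M\,R(h)+M&\text{if } h\in W,\\ M\,R(h)+|h|&\text{otherwise.}\end{cases}$$

Let $g\prec h$, so that $R(g)\le R(h)$. If $R(g)<R(h)$, then $|g|\le M$, and $r(g)\le M\,R(h)<r(h)$.

If $R(g)=R(h)$, then $g\notin W$. Otherwise some $w\in W$ would satisfy $g\prec h\preceq w$ and $\rho(w)=\rho(g)$. Hence $r(g)<M\,R(h)+|h|\le r(h)$. Thus $r$ is a ranking.

Let $\sigma$ be settled, and let $k$ be the value of $\rho$ on $W_\sigma$. The members of $W_\sigma$ have rank $M(k+1)$. Every explanation $h$ has $R(h)\ge k$. If $R(h)=k$, then $h\preceq w$ for some $w\in W_\sigma$, and so $h=w$. If $R(h)>k$, then $r(h)>M(k+1)$. ∎

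## 3 A Reduction Theorem

### 3.1 Introduction

Within an explanation, a sequence $\sigma$ meets its context only at the two models where it begins and ends. This suggests replacing it by two observations, over a universe enlarged with copies of these models.

There is an obstacle. A postulate can say that two sequences lead to the same model, so the last entry of a history cannot be replaced by a private copy. We first show that this defeats every reduction to two observations. We then overcome it with a third.

### 3.2 Two Observations are not Enough

**Theorem 3.1** *The postulate*
$$[\sigma\cdot\alpha]\cap\beta\ne\emptyset\ \Rightarrow\ [\sigma\cdot\beta\cdot\alpha]\cap[\delta\cdot\sigma]\subseteq\beta\cup[\sigma\cdot\sigma\cdot\beta\cdot\alpha]$$
*is true for every preferred history operator whenever $|\sigma|\le2$. It is not valid.*

**Proof.** Inserting the observation $\top$ changes no explanations. For the first assertion we may therefore suppose that $\sigma=A\cdot B$.

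By the premise, some preferred history for $\sigma\cdot\alpha$ ends in $\alpha\cap\beta$, and so explains $\sigma\cdot\beta\cdot\alpha$. Every explanation of the latter sequence explains the former. Hence each preferred history $h=x_1\dots x_n$ for $\sigma\cdot\beta\cdot\alpha$ is also preferred for $\sigma\cdot\alpha$.

Suppose $x_n\in[\delta\cdot\sigma]\setminus\beta$. Then $x_n\in B\cap\alpha$. An alignment places $A,B,\beta$ at positions $i\le j\le l<n$. The sub-history $x_ix_n$ explains $\sigma\cdot\alpha$, so $n=2$ and $i=j=l=1$.

It follows that $h$ explains $\sigma\cdot\sigma\cdot\beta\cdot\alpha$. It is preferred for that sequence, since all explanations of that sequence also explain $\sigma\cdot\beta\cdot\alpha$. This proves the first assertion.

For a counterexample, take $X=\{a,b,d,y,z\}$ and
$$\sigma=\{a,d\}\cdot\{b,d\}\cdot\{b,y,z\},\qquad \alpha=\{y,z\},\qquad\beta=\{b,y\},\qquad\delta=\{d\}.$$
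Consider the table with $\rho(abz)=\rho(dy)=\rho(dz)=0$ and $\rho(dydy)=1$.

An explanation of $\sigma$ needs two entries, and an explanation of $\sigma\cdot\sigma$ needs four. None of $ab,az,bz$ explains $\sigma\cdot\alpha$. The table therefore settles the four sequences in the postulate, and Lemma 2.3 gives
$$[\sigma\cdot\alpha]=[\sigma\cdot\beta\cdot\alpha]=[\delta\cdot\sigma]=\{y,z\},\qquad[\sigma\cdot\sigma\cdot\beta\cdot\alpha]=\{y\}.$$
The premise holds at $y$, and the conclusion fails at $z$. ∎

### 3.3 Three Observations are Enough

**Theorem 3.2** *Let $\Phi$ be an invalid postulate of length $N$. Then $\Phi^{(3)}$ fails over a universe of at most $3N^2$ models. The ranking can be obtained by Lemma 2.3 from a table of total length at most $2N^2$ that settles the values of all sequence terms of $\Phi^{(3)}$.*

**Proof.** Fix a ranking $r$ over $X$ and an admissible assignment falsifying $\Phi$. Replacing empty terms and empty values by $\top$, we may suppose that none is empty. We use the same letter for a term and its value. Let $\#t$ be the number of occurrences of sequence variables in the term $t$.

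Form $Z\subseteq X$ by choosing one member of $[t]$ for each sequence term $t$ of $\Phi$, and one member of $C\setminus D$ for each false inclusion $C\subseteq D$ occurring in $\Phi$. Then $|Z|\le N$.

*The new histories.* For each sequence term $t$ and each $z\in[t]\cap Z$, fix a preferred history $h=x_1\dots x_n$ for $t$ with $x_n=z$, together with an alignment. Each occurrence of a sequence variable in $t$ has a *span* $[a,b]$, running from the position of its first observation to that of its last.

Place marks on $h$ as follows.

- Each occurrence with span $[a,b]$ has an *opening mark* at $a$ and a *closing mark* at $b$. These are different marks even when $a=b$.
- Each position that lies in no span has one *plain mark*.

List the marks by position. At equal positions, follow the order of the occurrences in $t$, and put each opening mark before its own closing mark. Then each opening mark is immediately followed by its closing mark. The last mark is at position $n$, and it is not an opening mark.

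Identify the last mark with the model $z$. Regard every other mark as a new model, private to the pair $(t,z)$. The list of marks is now a history, which we call $w(t,z)$. Every plain position is used by a formula entry of $t$, so $w(t,z)$ has at most twice as many entries as the term $t$. These histories therefore have total length at most $2N^2$.

*The new assignment.* Let $X'$ consist of $Z$ and all the new models, so $|X'|\le3N^2$. Define $\pi:X'\to X$ to be the identity on $Z$ and to send a mark at position $i$ of $h$ to $x_i$. Give each formula variable the preimage under $\pi$ of its old value.

Give a sequence variable $\sigma$ the value $A_\sigma\cdot B_\sigma\cdot C_\sigma$. The three sets collect the following marks, over all pairs $(t,z)$ and all occurrences of $\sigma$ in $t$.

- $A_\sigma$ receives the opening mark.
- $C_\sigma$ receives the closing mark.
- $B_\sigma$ receives the closing mark, unless this is the last entry of $w(t,z)$. In that case it receives the opening mark instead.

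Thus $A_\sigma$ and $B_\sigma$ contain only private models, and $C_\sigma$ contains no opening mark. Write $t'$ for the new value of a sequence term $t$.

The history $w(t,z)$ explains $t'$. Each occurrence of a sequence variable is aligned with its own two marks. A formula entry that was aligned with a position outside all spans goes to the plain mark there. Any other formula entry was aligned with the end of the nearest preceding span or with the start of the nearest following span. Send it to the closing mark of the former if possible, and otherwise to the opening mark of the latter. These choices preserve order.

In particular the new assignment is admissible. The next lemma limits what else the new histories can explain.

**Lemma 3.1** *Let $w=w(t,z)$ be constructed from $h$, and let $u$ be a sequence term of $\Phi$ such that $w$ explains $u'$. Then:*

1. *$h$ explains $u$, and $\#u\le\#t$.*
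2. *If $\#u=\#t$ and a proper sub-history of $w$ explains $u'$, then a proper sub-history of $h$ explains $u$.*

**Proof.** Take an alignment of $u'$ with $w$. An occurrence of $\sigma$ in $u$ has its observations $A_\sigma,B_\sigma,C_\sigma$ at entries $i\le j\le l$ of $w$.

Since $A_\sigma$ contains only private models, entry $i$ is the opening mark of an occurrence of $\sigma$ in $t$, say with span $[a,b]$. Entry $l$ is not an opening mark, so $l\ge i+1$. Hence entry $l$ marks a position at least $b$.

Align the old value of $\sigma$ within $[a,b]$, as it was aligned for $t$. Send each formula entry of $u$ to the position of the mark it uses. This gives an alignment of $u$ with $h$. Since $l>i$, successive occurrences in $u$ use strictly increasing opening marks. This proves part 1.

Now suppose $\#u=\#t$. Then every opening mark is used as the entry $i$ of some occurrence in $u$. We show that its closing mark, entry $i+1$, is used as well.

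If entry $i+1$ is the last entry of $w$, then $l=i+1$. Otherwise entry $i$ is not in $B_\sigma$, so $j>i$. Suppose $j>i+1$. Since $B_\sigma$ contains only private models, entry $j$ is a mark of a later occurrence in $t$. The opening mark of that occurrence has an index $m$ with $i<m\le j\le l$. It is used by a later occurrence in $u$, so $m\ge l$. Thus entry $l$ is an opening mark, which is impossible. Therefore $j=i+1$.

If a proper sub-history of $w$ explains $u'$, start from an alignment that omits an entry of $w$. By what we have just shown, this entry is a plain mark. Its position lies in no span and carries no other mark. The alignment of $u$ constructed above omits that position of $h$, which proves part 2. ∎

*The new ranking.* Let $W$ be the set of all histories $w(t,z)$. Order pairs lexicographically, and put
$$\lambda(t)=(\kappa(t),\#t),\qquad \rho(w(t,z))=\lambda(t).$$
The function $\rho$ is well defined. Different pairs $(t,z)$ give the same history only if that history is $\langle z\rangle$, and then its value is $(r(\langle z\rangle),0)$.

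By Lemma 3.1, if $w\in W$ explains $u'$, then $\lambda(u)\le\rho(w)$. The inequality is strict if a proper sub-history of $w$ explains $u'$. Each $w(u,z)$ explains $u'$ and has value $\lambda(u)$. It follows that $(W,\rho)$ is a table, and that it settles each $u'$ with least value $\lambda(u)$.

Suppose $w(t,z)$ explains $u'$ and has value $\lambda(u)$. The history $h$ from which it was constructed explains $u$ and has rank $\kappa(u)$, so $z\in[u]$. Conversely, each $z\in[u]\cap Z$ is the last entry of $w(u,z)$. The operator $[\;]'$ supplied by Lemma 2.3 therefore satisfies
$$[u']'=[u]\cap Z\qquad\text{for every sequence term }u\text{ of }\Phi.\tag{1}$$

*The postulate still fails.* By (1), a member of $Z$ lies in the new value of a set term exactly when it lies in the old value. By the choice of $Z$, false inclusions remain false.

True basic inclusions remain true. For two formula terms this holds because their new values are preimages under $\pi$. For $[t]\subseteq D$ it holds because the new value of $[t]$ is contained in $Z$.

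Thus each inclusion or negated basic inclusion from which $\Phi$ is built remains false if it was false. So $\Phi$ is false under the new assignment. ∎

Since $\Phi^{(3)}$ is an instance of $\Phi$, conditions 1 and 2 of Theorem 1.1 are equivalent.

We may also add unused models to $X'$, extending $\pi$ arbitrarily. Hence a postulate of length $N$ is valid as soon as it holds for all rankings over one universe with at least $3N^2$ models. A propositional language with at least $2\log_2N+2$ atoms is large enough.

### 3.4 The Decision Procedure

**Corollary 3.1** *Validity of postulates in the sense of Definition 1.3 is coNP-complete.*

**Proof.** To refute $\Phi$, guess a universe, an assignment for $\Phi^{(3)}$ and an integer-valued table, within the bounds of Theorem 3.2.

Explanation and the sub-history relation can be tested in polynomial time, by always taking the earliest possible position. To test whether some proper sub-history explains a sequence, it suffices to try the deletions of one entry. We can therefore check in polynomial time that the assignment is admissible, that the guess is a table, and that the table settles every sequence term.

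Read off each $[t]$ from $W_t$, and check that $\Phi^{(3)}$ is false. Lemma 2.3 shows that an accepted guess gives a countermodel. Theorem 3.2 shows that an accepted guess exists whenever $\Phi$ is invalid.

For hardness, note that $\top\subseteq\varphi$ is valid exactly when the formula term $\varphi$ is a tautology. ∎

## 4 A Completeness Theorem

We introduce an auxiliary relation $\sigma\le\tau$, with the intended meaning $\kappa(\sigma)\le\kappa(\tau)$. It plays a role like that of epistemic entrenchment in the work of Gärdenfors and Makinson [7].

We work in first-order logic with two sorts: a Boolean algebra of propositions with $\bot\ne\top$, and a monoid of sequences. There is a function from propositions to sequences, which we leave unwritten, and a function $[\;]$ in the other direction. We write $\sigma<\tau$ for the negation of $\tau\le\sigma$. In the axioms, $\alpha,\beta,\gamma$ range over propositions other than $\bot$.

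**(H1)** $\le$ is a total preorder.

**(H2)** $\sigma\cdot\tau\le\sigma\cdot\alpha\cdot\tau$, and $\top\le\varepsilon$.

**(H3)** If $\beta\subseteq\alpha$, then $\sigma\cdot\alpha\cdot\beta\cdot\tau\le\sigma\cdot\beta\cdot\tau$ and $\sigma\cdot\beta\cdot\alpha\cdot\tau\le\sigma\cdot\beta\cdot\tau$.

**(H4)** $\sigma\cdot\alpha\cdot\tau\le\sigma\cdot(\alpha\cup\beta)\cdot\tau$ or $\sigma\cdot\beta\cdot\tau\le\sigma\cdot(\alpha\cup\beta)\cdot\tau$.

**(H5)** If $\beta\cap(\alpha\cup\gamma)=\bot$, then
$$\sigma\cdot\alpha\cdot\gamma\cdot\tau<\sigma\cdot\alpha\cdot\beta\cdot\gamma\cdot\tau,\qquad \gamma\cdot\tau<\beta\cdot\gamma\cdot\tau,\qquad\sigma\cdot\alpha<\sigma\cdot\alpha\cdot\beta .$$

**(H6)** $[\sigma]\cap\alpha\ne\bot$ if and only if $\sigma\cdot\alpha\le\sigma$.

A postulate is *derivable* if it can be proved in this theory from the assumption that the assignment is admissible.

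**Theorem 4.1** *A postulate without sequence variables is valid if and only if it is derivable.*

**Proof.** We first prove soundness, giving $\le$ its intended meaning. Axioms (H1)–(H4) follow directly from the definition of explanation.

In (H5), the position aligned with $\beta$ differs from the positions of the neighbouring observations. It can thus be deleted from a preferred history for the longer sequence, leaving a better explanation of the shorter one.

For (H6), a preferred history for $\sigma$ that ends in $\alpha$ explains $\sigma\cdot\alpha$. Conversely, if $\kappa(\sigma\cdot\alpha)\le\kappa(\sigma)$, then a preferred history for $\sigma\cdot\alpha$ is preferred for $\sigma$ and ends in $\alpha$.

For completeness, suppose $\Phi$ is not derivable. Then it fails under an admissible assignment in some model of the axioms. The values of its variables and of its expressions $[t]$ generate a finite Boolean subalgebra. Let $X$ be the set of atoms of this subalgebra, and identify its elements with subsets of $X$. Each history over $X$ then denotes a sequence of the model.

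Rank the histories first by $\le$, and break ties by the number of pairs of equal adjacent entries. Deleting an entry equal to a neighbour does not increase the first component, by (H2), and decreases the second. Deleting any other entry decreases the first component, by (H5). So this is a ranking.

Let $s$ be a sequence of observations over $X$. We need two facts.

(a) *If $h$ explains $s$, then $s\le h$.* By (H2) and (H3), $\bot\ne\beta\subseteq\alpha$ implies
$$\sigma\cdot\alpha\cdot\tau\le\sigma\cdot\alpha\cdot\beta\cdot\tau\le\sigma\cdot\beta\cdot\tau .$$
Use this to replace each observation of $s$ by the entry of $h$ aligned with it. Then merge repeated uses of a position by (H3), and insert the unused positions by (H2).

(b) *Some explanation $h$ of $s$ satisfies $h\le s$.* Apply (H4) until every observation is an atom. If $s=\varepsilon$, first use $\top\le\varepsilon$.

Merging equal adjacent entries preserves explanation and does not move a history up in $\le$. By (a) and (b), the preferred histories for $s$ are therefore the reduced explanations $h$ with $h\le s$.

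Now let $t$ be a sequence term of $\Phi$ and let $x\in X$. If a preferred history $h$ for $t$ ends in $x$, then $t\cdot x\le h\le t$. By (H6), $x\in[t]$ in the given model.

Conversely, let $x\in[t]$ in that model. A preferred history $h$ for $t\cdot x$ satisfies $h\le t\cdot x\le t$. It is reduced, explains $t$ and ends in $x$. So it is a preferred history for $t$ ending in $x$.

The operator of our ranking thus gives every $[t]$ its value in the model, and $\Phi$ is invalid. ∎

Applied to $\Phi^{(3)}$, this proves the equivalence of conditions 2 and 3 of Theorem 1.1.

## 5 A Representation Theorem

### 5.1 Maps and Routes

**Definition 5.1** A *map* over $X$ is a set $P$ of points of the Euclidean plane with a surjective labelling $P\to X$. We require that $P$ does not contain the origin $o$, and that no three points of $P\cup\{o\}$ are collinear.

A *route* is a finite non-empty sequence $p_1\dots p_n$ of points of $P$. Its *length* is
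$$|p_1|+|p_2-p_1|+\dots+|p_n-p_{n-1}| .$$
It explains $\sigma$ if its sequence of labels does. The *shortest route operator* assigns to $\sigma$ the set $[\sigma]_P$ of labels of the last points of the shortest routes explaining $\sigma$.

**Lemma 5.1** *The operator of a finite map is a preferred history operator.*

**Proof.** Let $L(h)$ be the least length of a route labelled by $h$. Rank histories by $L$, breaking ties by the number of pairs of equal adjacent entries.

Deleting a point never lengthens a route. If its label equals that of a neighbour, the deletion decreases the number of equal adjacent pairs. Otherwise the point differs from its neighbours, and the deletion strictly shortens the route, because no three points of $P\cup\{o\}$ are collinear. So we have a ranking.

Merging equal adjacent labels preserves explanation and the last label, and does not increase $L$. The tie-break therefore does not affect the operator. ∎

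### 5.2 The Theorem

**Theorem 5.1** *Let $X$ be a finite universe.*

1. *For every ranking by natural numbers there is a countable map $P$ over $X$ with $[\sigma]_P=[\sigma]$ for all $\sigma$.*
2. *A function from sequences of observations to subsets of $X$ is a preferred history operator if and only if, for every $m$, it agrees with the operator of some finite map on all sequences of length at most $m$.*

**Proof.** We give every reduced history its own group of points near the unit circle. A route that changes groups, or steps backwards within a group, will have length greater than 1.

Let $r$ be a ranking by natural numbers. Since $r(h)\ge|h|-1$, each rank contains finitely many histories.

Assign distinct unit vectors $u_h$ to the reduced histories so that each is isolated from the others, for example at angles $1,\frac12,\frac13,\dots$. Choose $s_h\in(0,1]$ with $s_h\le|u_h-u_g|$ for all $g\ne h$. Choose positive numbers $1=e_{-1}>e_0>e_1>\cdots$ such that
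$$3^{|h|}e_k<\min(e_{k-1},\,s_h/4)\qquad\text{for every reduced }h\text{ of rank }k .$$

For a reduced history $h=x_1\dots x_n$ of rank $k$, its group will consist of points $p_1,\dots,p_n$, labelled $x_1,\dots,x_n$, such that:

(i) $|p_i-u_h|<s_h/4$ for all $i$;

(ii) $|p_i|>1-e_{k-1}$ for all $i$;

(iii) $|p_i|+|p_i-p_j|>1$ whenever $j<i$;

(iv) the route $p_1\dots p_n$ has length exactly $1-e_k$.

The collinear points $q_i=(1-3^{\,n-i}e_k)u_h$ satisfy these conditions. For (iii), the left side is
$$1+(3^{\,n-j}-2\cdot3^{\,n-i})e_k>1 .$$

To obtain general position, treat the histories one at a time. Conditions (i)–(iii) survive small perturbations. Choose $p_1,\dots,p_{n-1}$ successively near $q_1,\dots,q_{n-1}$. At each step avoid the finitely many points already placed, including $o$, and the lines through pairs of them.

Condition (iv) now confines $p_n$ to a circle of positive radius about $p_{n-1}$, or about $o$ if $n=1$. By making the perturbations small, we can make this circle pass as near to $q_n$ as we wish. Only finitely many of its points are forbidden, so $p_n$ can be chosen as well. Let $P$ be the union of all the groups.

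Consider a route of length less than 1, with immediate repetitions of points removed. Suppose it steps from a point $p$ in the group of $h$ to a point $p'$ in the group of $g\ne h$. By (i),
$$|p-p'|>\tfrac12|u_h-u_g|\ge\tfrac12s_h>|p-u_h|\ge1-|p| .$$
Its length would then be at least $|p|+|p-p'|>1$. Condition (iii) excludes a backward step within a group in the same way. So the route is a subsequence of the group of a single history $h$.

Suppose this route explains $\sigma$, and let $k=\kappa(\sigma)$. Then $h$ explains $\sigma$, so $r(h)\ge k$.

- If $r(h)>k$, then by (ii) the route has length greater than $1-e_{r(h)-1}\ge1-e_k$.
- If $r(h)=k$, then $h$ is preferred for $\sigma$. No proper sub-history of $h$ explains $\sigma$, so the route is the whole group and has length $1-e_k$.

Conversely, the group of each preferred history explains $\sigma$ and has length $1-e_k$. Up to immediate repetitions, these groups are thus exactly the shortest routes explaining $\sigma$. This proves part 1.

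For part 2, start with any ranking and fix $m$. The histories preferred for sequences of length at most $m$ form a finite set. With their ranks, they form a table that settles all these sequences. Lemma 2.3 gives a ranking by natural numbers whose operator agrees with the given one on them.

Apply part 1 to this ranking and keep only the groups of rank at most $K$. Here $K$ bounds the ranks of all one-entry histories and the values $\kappa(\sigma)$ for $|\sigma|\le m$. The result is the required finite map.

Conversely, suppose a finite map is given for every $m$, and let $r_m$ be its ranking from Lemma 5.1. There are countably many pairs of histories. By a diagonal argument, there is a subsequence of the $r_m$ along which the comparison of each pair is eventually constant. The limiting comparisons form a total preorder that strictly prefers proper sub-histories, so they define a ranking.

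Under any ranking, $[\sigma]$ is determined by the comparisons among the finitely many histories of length at most $\max(1,|\sigma|)$. Hence the limiting ranking defines the given function. ∎

A counterexample to a postulate involves only finitely many sequences. Lemma 5.1 and Theorem 5.1 therefore give the equivalence of conditions 1 and 4. This completes the proof of Theorem 1.1.

If every inclusion in a postulate has the form $\varphi\subseteq\psi$ or $[t]\subseteq\varphi$, with $\varphi,\psi$ formula terms, then labels can be dispensed with. Take the points themselves as the universe, and replace every formula and observation by its preimage under the labelling.

## 6 Conclusion

For the postulates of Definition 1.3, the logic of preferred history update over finite universes is decidable. Three observations suffice in place of any sequence variable, and six axioms with an auxiliary relation then yield all valid postulates. No such postulate separates arbitrary inertial rankings from shortest routes through finitely many labelled points in the plane.

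The reduction in Section 3 enlarges the universe by copies of models. It therefore does not decide validity over one small fixed universe, or for postulates with premises of the two kinds excluded in Section 1.5. We leave these cases open.
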